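# The Generalization Error Controls the Invariant Statistics of Learned Degenerate Itô Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the invariant statistics of an ergodic Itô diffusion with additive, possibly degenerate noise, whose coefficients are learned by regression. Zhang, Harlim and Li gave bounds on the errors of these statistics that are linear in a weighted uniform error of the drift. We prove linear bounds in terms of the ordinary $L^2$ generalization error, and in fact the $L^p$ error for any $p>1$. The true diffusion is assumed to have an invertible Malliavin matrix. The estimators are uniformly Lipschitz and stable at infinity. They may err in directions that carry no noise, and they need not be hypoelliptic. When the invariant measure has full support, only the generalization error and the error in the diffusion matrix have to be small. We also show that the error in the time covariances decays exponentially in the lag, and we derive the linear response formula without any linear response hypothesis. The main step shows that the Jacobians of the learned flows converge even when the gradients of the learned drifts do not. Counterexamples show the role of the assumptions.

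## 1 Introduction

A stochastic differential equation (SDE) fitted to data is usually judged by its equilibrium averages and time correlations. Learning theory controls a different quantity, namely the mean-square error of the fitted drift $\hat b$ under the invariant measure $\pi$ of the true system. It is natural to ask whether the second kind of error controls the first, and at what rate.

Zhang, Harlim and Li [17] studied this question for $dX=b(X)\,dt+\sigma\,dW$, where $\sigma$ may be degenerate. They considered uniformly Lipschitz estimators with

$$|\hat b(x)-b(x)|\le K\epsilon_*(1+|x|^2)^{1/2}\quad\text{for all }x,\qquad |\hat\sigma\hat\sigma^\top-\sigma\sigma^\top|=\epsilon_*. \tag{1.1}$$

Their Proposition 3.1 states an $O(\epsilon_*)$ error for one-point statistics, plus $O(\delta^\nu)$ with $\nu<1/2$ if the learned equation is integrated with step $\delta$. Their Proposition 3.2 treats two-point statistics under four further hypotheses from linear response theory [8]. This theory is applied to neural networks in [7]. Condition (1.1) requires accuracy in regions without data. Even on a ball, an $L^2$ error $\epsilon$ and a Lipschitz bound allow a uniform error of order $\epsilon^{2/(d+2)}$.

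For nondegenerate noise, Bogachev, Kirillov, Röckner and Shaposhnikov [2, 3] bound distances between invariant measures by integral norms of the drift error; see also [1]. Time-dependent Fokker–Planck equations with partially degenerate noise are compared in [13]. Bounds based on Girsanov's theorem, such as [18], allow degenerate noise, but they need equal diffusion matrices and a drift error in the range of $\sigma$. Coupling gives a bound linear in the $L^2(\pi)$ error if the *learned* process is assumed to converge exponentially in a Wasserstein distance [5, Theorem 2.2]. Some condition on the estimator is unavoidable, since $L^2$-accurate drifts can produce very inaccurate Langevin samplers [4, 12].

Our goal is a linear bound in the $L^2(\pi)$ error for degenerate noise and errors in arbitrary directions, with no mixing assumption on the learned model. The obstacle is that hypoellipticity does not survive learning. In the Langevin equation, for instance, one can replace the velocity in $\dot q=v$ by a nearby Lipschitz staircase function of $v$, and Hörmander's condition then fails on open sets. We prove that the learned semigroups nevertheless contract a weighted Lipschitz seminorm at a common rate.

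The passage from a gradient inequality to a stable spectral gap follows Keller and Liverani [11] and Hairer and Mattingly [9]. The passage from contraction to error bounds is the usual telescoping argument, as in [16]. The new ingredient is the convergence of Jacobians in Appendix A, which gives the gradient inequality without any assumption on the Malliavin matrix or the second derivatives of the learned model. For nondegenerate noise, convergence of Jacobians is known from [6], by a different method.

Section 2 describes the setting. Section 3 contains the error bounds. In Section 4 we examine the assumptions. In particular, we show that the local density hypothesis of [17] does not by itself imply a linear bound, even under (1.1), which is why we use a global nondegeneracy condition. Section 5 is a summary, and the longer proofs are in the appendices.

## 2 Setting and preliminary estimates

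We write $|\cdot|$ for the Euclidean and operator norms, $\langle x\rangle=1+|x|$, and $B_R=\{|x|\le R\}$. For locally Lipschitz $f$ and $k\ge0$, set

$$[f]_k=\operatorname*{ess\,sup}_x\frac{|\nabla f(x)|}{\langle x\rangle^k},\qquad \|f\|_k=|f(0)|+[f]_k.$$

We will use the elementary bounds $|f(x)|\le\|f\|_k\langle x\rangle^{k+1}$ and

$$|f(x)-f(y)|\le[f]_k(\langle x\rangle^k+\langle y\rangle^k)|x-y|,\qquad [fg]_{j+k+1}\le2\|f\|_j\|g\|_k. \tag{2.1}$$

### 2.1 The ergodic Itô diffusion

The true dynamics is

$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad \sigma\in\mathbb R^{d\times m},\quad\operatorname{rank}\sigma=m\le d, \tag{2.2}$$

with semigroup $P_t$. True and learned drifts belong to the following class.

**Definition 2.1.** Given $L,T,M>0$, let $\mathcal C=\mathcal C(L,T,M)$ be the set of $L$-Lipschitz vector fields $v$ with $|v(0)|\le M$ such that the flow $\varphi$ of $\dot x=v(x)$ satisfies

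$$|\varphi_T(x)|\le\tfrac12|x|+M\qquad\text{for all }x. \tag{2.3}$$

The constants may be arbitrarily large. A dissipativity condition $x^\top Qv(x)\le\beta-\alpha|x|^2$, with $Q$ positive definite and $\alpha>0$, implies (2.3) with $T,M$ depending only on $Q,\alpha,\beta$.

**Assumption 2.1.**

1. $b\in\mathcal C$.
2. There are an invariant probability measure $\pi$ and constants $C_0,\lambda_0,\ell_0>0$ such that $|P_tf(x)-\pi(f)|\le C_0e^{-\lambda_0t}\langle x\rangle^{\ell_0}$ for all measurable $f$ with $|f|\le1$.
3. For every initial point and every $t>0$, the law of $X_t$ has a density, and
$$\Gamma_t=\int_0^tJ_s^{-1}\sigma\sigma^\top (J_s^{-1})^\top ds$$
is almost surely invertible. Here $\dot J_s=\nabla b(X_s)J_s$ and $J_0=I$.

The Jacobian $J$ is well defined by Rademacher's theorem and the existence of densities. The Malliavin matrix of $X_t$ is $J_t\Gamma_tJ_t^\top$. No moment of its inverse is required.

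**Example 2.1.** Condition 3 holds if $b$ is smooth and the parabolic Hörmander condition holds at every point [15, Sections 2.1 and 2.3].

It also holds if $b(x)=Ax+\sigma F(x)$, where $F$ is merely Lipschitz and $\operatorname{rank}[\sigma,A\sigma,\dots,A^{d-1}\sigma]=d$. This includes invertible $\sigma$ and the Langevin equation. Indeed, by Girsanov's theorem the law of $X_t$ is equivalent to a nondegenerate Gaussian law, so it has a density and $\pi$ has full support. If a row vector $v$ satisfies $vJ_s^{-1}\sigma=0$ on $[0,t]$, then $v_s=vJ_s^{-1}$ solves $\dot v_s=-v_sA$ there. The rank condition then gives $v=0$.

### 2.2 Learned models and their discretization

A *model* is a triple $(\hat b,\hat\sigma,\delta)$ with $\hat b\in\mathcal C$, $\hat\sigma\in\mathbb R^{d\times m}$ and $\delta\ge0$. It defines the process

$$\hat X_t=x+\int_0^t\hat b(\hat X_{\lfloor s\rfloor})\,ds+\hat\sigma W_t,\qquad \hat P_tf(x)=\mathbb Ef(\hat X_t). \tag{2.4}$$

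For $\delta>0$, the symbols $\lfloor s\rfloor$ and $\lceil s\rceil$ denote rounding to the grid $\mathbb T=\delta\mathbb N_0$, and (2.4) is the Euler–Maruyama scheme. For $\delta=0$ we put $\lfloor s\rfloor=\lceil s\rceil=s$ and $\mathbb T=[0,\infty)$, and (2.4) is the learned SDE. In both cases $(\hat P_t)_{t\in\mathbb T}$ is a Feller semigroup. An estimate of $\sigma\sigma^\top$ with rank above $m$ can be truncated to its $m$ largest eigenvalues, which at most doubles its error.

We call a model *$\eta$-close* if

$$\sup_{B_{1/\eta}}|\hat b-b|\le\eta,\qquad|\hat\sigma\hat\sigma^\top-\sigma\sigma^\top|\le\eta,\qquad\delta\le\eta.$$

In our theorems $\eta$ is a fixed threshold and does not enter the error bounds. Assumption 2.1 is in force in the rest of the paper, except in Proposition 4.1. Constants may depend on $b,\sigma,L,T,M$ and the stated exponents, but never on the model.

**Lemma 2.1.** *Let $\gamma=\log(4/3)/(T+1)$. There is $\eta_0\in(0,1)$ such that the following hold for $\eta_0$-close models.*

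*(a) After multiplying $\hat\sigma$ on the right by an orthogonal matrix, $|\hat\sigma-\sigma|\le C|\hat\sigma\hat\sigma^\top-\sigma\sigma^\top|$. This does not change the law of $\hat X$, and we always make this choice.*

*(b) For $k\ge1$, we have $\mathbb E\langle\hat X_t\rangle^k\le C_k(e^{-k\gamma t}|x|^k+1)$. Invariant probability measures exist, and each of them satisfies $\hat\pi(\langle\cdot\rangle^k)\le C_k$.*

*(c) Let $X^n$ solve (2.4) for $\eta_n$-close models $(b_n,\sigma_n,\delta_n)$, with $\eta_n\to0$ and initial points $x_n\to x$. Then $\sup_{s\le t}|X^n_s-X_s|\to0$ almost surely and in every $L^q$, $q<\infty$.*

*Proof.* (a) Put $\kappa=|\hat\sigma\hat\sigma^\top-\sigma\sigma^\top|$ and $\sigma^+=(\sigma^\top\sigma)^{-1}\sigma^\top$. By polar decomposition, we may choose the orthogonal factor so that $N=\sigma^+\hat\sigma$ is symmetric and positive semidefinite. Then $N^2=I+O(\kappa)$, so $N=I+O(\kappa)$. The claim follows from $\hat\sigma N=\hat\sigma\hat\sigma^\top(\sigma^+)^\top=\sigma+O(\kappa)$.

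(b) Let $\hat\varphi$ be the flow of $\hat b$, and let $W^*=\sup_{s\le T+1}|W_s|$. On $[0,T+1]$, the curve $\hat\varphi_s(x)$ and its velocity are bounded by $C\langle x\rangle$. Gronwall's inequality gives $|\hat X_s-\hat\varphi_s(x)|\le C(\delta\langle x\rangle+W^*)$ there. Hence, for small $\delta$,

$$|\hat X_{\lceil T\rceil}|\le\tfrac34|x|+C(1+W^*),\qquad\sup_{s\le T+1}|\hat X_s|\le C(\langle x\rangle+W^*).$$

Iterating and using Minkowski's inequality proves the moment bound. The Krylov–Bogoliubov argument gives an invariant measure. For its moments, apply invariance to $\min(\langle x\rangle^k,R)$, let $t\to\infty$, and then let $R\to\infty$.

(c) We have

$$|X^n_s-X_s|\le|x_n-x|+L\!\int_0^s\!|X^n_{\lfloor r\rfloor}-X_{\lfloor r\rfloor}|\,dr+\int_0^s\!|b_n(X_{\lfloor r\rfloor})-b(X_r)|\,dr+|\sigma_n-\sigma||W_s|.$$

Gronwall's inequality gives almost sure convergence. All the paths are dominated by $C(1+\sup_{s\le t}|W_s|)$, which gives convergence in $L^q$. ∎

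## 3 Error bounds in terms of the generalization error

In this section we first state a contraction property shared by all nearby models. We then deduce the bounds for one-point and two-point statistics, and identify the leading term of the error.

### 3.1 The learning error and uniform contraction

Fix $p\in(1,2]$, and measure the learning error by

$$\epsilon=\|\hat b-b\|_{L^p(\pi)}+|\hat\sigma\hat\sigma^\top-\sigma\sigma^\top|. \tag{3.1}$$

Larger $p$ would only increase $\epsilon$. Put $\nu=1$ if the true drift is $C^2$ with polynomially bounded second derivatives, and $\nu=1/2$ otherwise. In both cases $\hat b$ is only Lipschitz.

**Lemma 3.1.** *If $\pi$ has full support, then for each $\eta>0$ every model with $\epsilon+\delta$ small enough is $\eta$-close.*

*Proof.* If $|\hat b-b|>\eta$ at some $x_0\in B_{1/\eta}$, then $|\hat b-b|>\eta/2$ on the open ball of radius $\eta/(4L)$ around $x_0$. By compactness, the $\pi$-measures of these balls are bounded below. This bounds $\epsilon$ from below. ∎

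Thus, when $\pi$ has full support, "$\eta$-close" can be read everywhere below as "$\epsilon+\delta$ is small". Otherwise $\epsilon$ does not see the drift outside the support of $\pi$, and closeness is a separate hypothesis.

**Theorem 3.1.** *For every $k\ge k_0:=1+L/\gamma$ there are $\eta,\lambda,C>0$ such that every $\eta$-close model satisfies*

$$[\hat P_tf]_k\le Ce^{-\lambda t}[f]_k,\qquad t\in\mathbb T. \tag{3.2}$$

The proof is in Appendix A. Because (3.2) holds for the learned semigroup, we can evaluate the drift error along the true stationary process.

### 3.2 One-point statistics

**Theorem 3.2.** *For every $j\ge0$ there are $\eta,\lambda,C>0$ such that every $\eta$-close model has a unique invariant probability measure $\hat\pi$, and*

$$|\hat\pi(f)-\pi(f)|\le C[f]_j(\epsilon+\delta^\nu), \tag{3.3}$$

$$|\hat P_tf(x)-\pi(f)|\le C[f]_j\big(e^{-\lambda t}\langle x\rangle^{j+1}+\epsilon+\delta^\nu\big) \tag{3.4}$$

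*for all $f$ with $[f]_j<\infty$, all $x$, and all $t\in\mathbb T$.*

*Proof.* Put $k=\max(j,k_0)$, $q=(1+p)/2$ and $\mathcal E=\epsilon+\delta^\nu$. Normalize so that $[f]_j=1$ and $f(0)=0$. For any invariant measure $\hat\pi$, (2.1), (3.2) and Lemma 2.1(b) give

$$|\hat P_tf(x)-\hat\pi(f)|\le\int|\hat P_tf(x)-\hat P_tf(y)|\,\hat\pi(dy)\le Ce^{-\lambda t}\langle x\rangle^{k+1}. \tag{3.5}$$

This proves uniqueness.

Now start both processes from $X_0=\hat X_0\sim\pi$ and drive them by the same noise. Then

$$\hat X_s-X_s=\int_0^s[\hat b(\hat X_{\lfloor r\rfloor})-\hat b(X_{\lfloor r\rfloor})]\,dr+\int_0^s(\hat b-b)(X_{\lfloor r\rfloor})\,dr+(\hat\sigma-\sigma)W_s-Q_s,$$

where $Q_s=\int_0^s[b(X_r)-b(X_{\lfloor r\rfloor})]\,dr$. Let $s\in\mathbb T\cap[0,2]$. Since $b$ is Lipschitz, $\|Q_s\|_{L^2}\le C\delta^{1/2}$. In the $C^2$ case, Itô's formula gives

$$Q_s=\int_0^s(\lceil r\rceil-r)\big[\mathcal Lb(X_r)\,dr+\nabla b(X_r)\sigma\,dW_r\big],$$

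where $\mathcal L$ is the generator of (2.2), and so $\|Q_s\|_{L^2}\le C\delta$. Since $X_{\lfloor r\rfloor}\sim\pi$, Gronwall's inequality yields $\|\hat X_s-X_s\|_{L^p}\le C\mathcal E$. By Jensen's inequality, (2.1), Hölder's inequality and the moment bounds,

$$\|(\hat P_s-P_s)h\|_{L^q(\pi)}\le\|h(\hat X_s)-h(X_s)\|_{L^q}\le C[h]_k\,\mathcal E .$$

For $t\in\mathbb T$, choose $0=t_0<\dots<t_N=t$ in $\mathbb T$ with all gaps at most $2$ and all but the first at least $1$. Then

$$\hat P_tf-P_tf=\sum_{i=1}^NP_{t_{i-1}}h_i,\qquad h_i=(\hat P_{t_i-t_{i-1}}-P_{t_i-t_{i-1}})\hat P_{t-t_i}f. \tag{3.6}$$

Using (3.2), and the fact that $P_s$ is a contraction on $L^q(\pi)$, we obtain

$$\|h_i\|_{L^q(\pi)}\le C\mathcal Ee^{-\lambda(t-t_i)},\qquad\sup_{t\in\mathbb T}\|\hat P_tf-P_tf\|_{L^q(\pi)}\le C\mathcal E. \tag{3.7}$$

In particular $|\pi(\hat P_tf)-\pi(f)|\le C\mathcal E$. Letting $t\to\infty$ and using (3.5) proves (3.3).

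By Lemma 2.1(b), the left side of (3.5) is also at most $C(e^{-\gamma t}\langle x\rangle^{j+1}+1)$. It is therefore at most

$$Ce^{-\gamma t}\langle x\rangle^{j+1}+C\min\{1,e^{-\lambda t}\langle x\rangle^{k+1}\}\le Ce^{-\gamma t}\langle x\rangle^{j+1}+Ce^{-\lambda t/(k+1)}\langle x\rangle .$$

Together with (3.3), this gives (3.4) with a smaller $\lambda$. ∎

### 3.3 Two-point statistics

For observables $f$ and $g$, define the stationary two-point statistic and the covariance by

$$k_{f,g}(t)=\pi(g\,P_tf),\qquad c_{f,g}(t)=k_{f,g}(t)-\pi(f)\pi(g).$$

Define $\hat k_{f,g}$ and $\hat c_{f,g}$ in the same way from $\hat\pi$ and $\hat P_t$.

**Theorem 3.3.** *For every $j\ge0$ there are $\eta,\lambda,C>0$ such that every $\eta$-close model satisfies, for all $t\in\mathbb T$,*

$$|\hat k_{f,g}(t)-k_{f,g}(t)|\le C\|f\|_j\|g\|_j(\epsilon+\delta^\nu), \tag{3.8}$$

$$|\hat c_{f,g}(t)-c_{f,g}(t)|\le C\|f\|_j\|g\|_j(\epsilon+\delta^\nu)\,e^{-\lambda t}. \tag{3.9}$$

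*Proof.* Keep $k,q,\mathcal E$ from the previous proof, and let $\|f\|_j=\|g\|_j=1$. Decrease $\eta$ so that (3.3) also holds with index $j+k+1$. We have

$$\hat\pi(g\hat P_tf)-\pi(gP_tf)=(\hat\pi-\pi)(g\hat P_tf)+\pi\big(g(\hat P_t-P_t)f\big). \tag{3.10}$$

By (2.1) and (3.3), the first term on the right is at most $C\mathcal E\|\hat P_tf\|_k\le C\mathcal E$ in absolute value. The second is at most $C\mathcal E$ by (3.7) and Hölder's inequality. This proves (3.8).

For (3.9), subtract constants so that $\hat\pi(f)=0$ and $\pi(g)=0$. The norms remain bounded, and the left side of (3.10) becomes $\hat c_{f,g}(t)-c_{f,g}(t)$. Now (3.2) and (3.5) give $\|\hat P_tf\|_k\le Ce^{-\lambda t}$, which handles the first term.

For the second term, consider $U_sh=P_sh-\pi(h)$. By Assumption 2.1(2), its norm from $L^\infty(\pi)$ to $L^1(\pi)$ is at most $Ce^{-\lambda_0s}$. Its norm on $L^{q_0}(\pi)$, with $q_0=(1+q)/2$, is at most $2$. The Riesz–Thorin theorem gives

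$$\|U_sh\|_{L^r(\pi)}\le Ce^{-\theta\lambda_0s}\|h\|_{L^q(\pi)},\qquad\theta=1-\frac{q_0}q,\quad\frac1r=\frac1q+\theta<1 .$$

Since $\pi(g)=0$, (3.6) and (3.7) now give

$$\big|\pi\big(g(\hat P_t-P_t)f\big)\big|\le\sum_{i=1}^N|\pi(g\,U_{t_{i-1}}h_i)|\le C\mathcal E\sum_{i=1}^Ne^{-\theta\lambda_0t_{i-1}}e^{-\lambda(t-t_i)}.$$

The last sum is at most $C(1+t)e^{-\min(\theta\lambda_0,\lambda)t}$. Decreasing $\lambda$ completes the proof. ∎

For $\delta=0$, integrating (3.9) shows that Green–Kubo integrals and power spectra have error $O(\epsilon)$, uniformly in the frequency. The two-point bound in [17] does not decay in the lag, so it cannot be integrated in this way.

In [17] the training data come from the Euler–Maruyama chain of the true system. That case is covered too.

**Corollary 3.1.** *Let $\pi^\delta$ and $P_t^\delta$ belong to the model $(b,\sigma,\delta)$, and define $\epsilon_\delta$ by (3.1) with $\pi^\delta$ in place of $\pi$. Then (3.3) and (3.8) hold with $(\pi,P_t,\epsilon+\delta^\nu)$ replaced by $(\pi^\delta,P^\delta_t,\epsilon_\delta)$. Consequently (3.3), (3.4) and (3.8) also hold with only $\epsilon$ replaced by $\epsilon_\delta$.*

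*Proof.* In the proofs of (3.3) and (3.8), replace $X$ by the stationary Euler–Maruyama chain. The term $Q_s$ disappears. The other steps use only stationarity and Lemma 2.1(b) for the reference process. For the last statement, apply Theorems 3.2 and 3.3 to $(b,\sigma,\delta)$ and use the triangle inequality. ∎

### 3.4 The linear response

The next result identifies the first-order effect of a drift error. Its proof is in Appendix B.

**Proposition 3.1.** *Let $[f]_j<\infty$ and $u=\int_0^\infty(P_tf-\pi(f))\,dt$. There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for small $\eta$ every $\eta$-close model $(\hat b,\sigma,0)$ satisfies*

$$\big|\hat\pi(f)-\pi(f)-\pi\big((\hat b-b)\cdot\nabla u\big)\big|\le\omega(\eta)\|\hat b-b\|_{L^p(\pi)}.$$

After enlarging $L$ and $M$, we may take $\hat b-b$ to be any small multiple of a smooth, compactly supported field. By duality, the best asymptotic constant in the bound of $|\hat\pi(f)-\pi(f)|$ by $\|\hat b-b\|_{L^p(\pi)}$ is therefore $\|\nabla u\|_{L^{p/(p-1)}(\pi)}$. In particular, the linear rate is optimal.

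## 4 Examining the assumptions

### 4.1 Comparison with uniform consistency

Assumptions 2.1–2.4 of [17], which come from [14], require the following:

- a Lipschitz drift;
- a Lyapunov function $V\asymp\langle x\rangle^{2\ell}$, a power of an essentially quadratic function, with $\mathcal LV\le-a_1V+d_1$;
- on one sublevel set $S$ of $V$, a jointly continuous transition density for each $t>0$ and an interior point accessible from all of $S$.

These hypotheses imply our condition 2, by [17, Theorem 2.1]. They also give $\mathbb E|X_T|\le|x|/4+C$ for some $T$. Since $\mathbb E|X_T-\varphi_T(x)|\le C$, we get $|\varphi_T(x)|\le|x|/4+C$, and condition 1 follows.

By Gronwall's inequality, uniformly Lipschitz estimators satisfying (1.1) with small $\epsilon_*$ then lie in one class $\mathcal C$. For small $\delta$ they are $\eta$-close, and $\epsilon\le C\epsilon_*$. The one-point observables of [17] have $\|f\|_{2\ell-1}\le C$. So, under condition 3, Theorem 3.2 contains Proposition 3.1 of [17] and improves its exponent of $\delta$.

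Stability can often be enforced after training. Suppose that $|b-b_0|\le K$ for a known $b_0\in\mathcal C$, and let $g$ be any estimator with a prescribed Lipschitz bound, such as a norm-constrained ReLU network. Let $\Pi$ be the projection onto $B_K$, and put $\hat b=b_0+\Pi(g-b_0)$. Then $|\hat b-b|\le|g-b|$ pointwise, and by Gronwall's inequality $\hat b$ lies in a class that does not depend on the data.

### 4.2 A local density condition is not enough

Condition 3 does not follow from the hypotheses of [17], and it cannot simply be omitted.

**Proposition 4.1.** *For every $\theta>0$ there are a diffusion in $\mathbb R^2$ satisfying Assumptions 2.1–2.4 of [17], a linear observable $f$, and $c>0$ with the following property. For all small $\epsilon_*$, some perturbed SDE with the same Lipschitz constant satisfies (1.1) with $K=1$ and*

$$\limsup_{n\to\infty}|\hat P_nf(0)-\pi(f)|\ge c\,\epsilon_*^{\theta}.$$

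*Proof.* Write $z=(x,y)$, and take $\sigma=(1,0)^\top$, $f(z)=y$ and

$$b(z)=\big(-x,\;-y+h(x)+\chi(x)\phi(\Lambda y)\big),\qquad\Lambda\ge2 .$$

Here $h,\chi,\phi$ are smooth, have bounded derivatives, take values in $[-1,1]$, and satisfy:

- $h'>0$ on $(-\infty,R)$ and $h=0$ on $[R,\infty)$;
- $\chi=0$ on $(-\infty,R]$, $\chi=-1$ on $I_-=[R+1,R+2]$, and $\chi=1$ on $I_+=[R+3,R+4]$;
- $\phi$ is odd, $0\le\phi'\le1$, and $\phi(v)=v$ for $|v|\le1/2$.

The function $V=1+|z|^2$ satisfies $\mathcal LV\le6-V$. Hence the set $S$ prescribed in [17, Theorem 2.1], which contains $\{V\le12\}$, does not depend on $R$ or $\Lambda$. Fix $R$ so that $S\subset U=\{x<R\}$.

Steering $x$ to $0$ and holding it there shows, by the support theorem, that $(0,h(0))$ is accessible from all of $S$ at a common time. On $U$, the fields $\partial_x$ and $[\partial_x,b]=(-1,h')$ span $\mathbb R^2$. The transition kernel is annihilated by $2\partial_t-\mathcal L_z-\mathcal L^*_{z'}$, so Hörmander's theorem [10] makes it smooth on $(0,\infty)\times U\times U$. This verifies the hypotheses of [17].

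Consider the two systems with $\hat\sigma=\sqrt{1+\epsilon_*}\,\sigma$ and drifts $b+(0,i\epsilon_*)$, $i=0,1$. Start them at $0$ with the same noise. They share the component $x$, and their second components satisfy $|y^i|\le3$. The difference $D=y^1-y^0$ solves $\dot D=\epsilon_*+a(t)D$ with $|a|\le1+\Lambda$. Thus $D\ge0$ always, and $D_t\ge c\epsilon_*$ for $t\ge1$.

Let $\tau=\Lambda^{-1}\log(1/\epsilon_*)$. Suppose that the path of $x$ up to a large time $n$ ends with the following three stages.

1. It stays in $I_-$ for the least integer time exceeding $\log(12\Lambda)+\tau$. Here $\frac d{dt}|y^i|\le-|y^i|+\epsilon_*$, so $|y^i|\le1/(2\Lambda)$ after time $\log(12\Lambda)$. From then on $\dot y^i=-(1+\Lambda)y^i+i\epsilon_*$, and the stage ends with $|y^i|\le\epsilon_*$.
2. It moves to $I_+$ in unit time without leaving $[R,\infty)$. At the end, $|y^i|\le C_\Lambda\epsilon_*$.
3. It stays in $I_+$ for time $\tau$. While $|y^i|\le1/(2\Lambda)$, we have $\dot y^i=(\Lambda-1)y^i+i\epsilon_*$, and hence $|y^i|\le(C_\Lambda+1)\epsilon_*^{1/\Lambda}$. For small $\epsilon_*$ this linear equation therefore holds throughout the stage.

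On this event, $D_n\ge c\epsilon_*e^{(\Lambda-1)\tau}=c\epsilon_*^{1/\Lambda}$.

From the middle third of $I_\pm$, the process $x$ stays in $I_\pm$ for unit time and ends in the middle third with probability at least $e^{-\mu}$, where $\mu$ depends only on $R$. After increasing $\mu$, the same bound holds for stage 2 between the middle thirds, and for being in the middle third of $I_-$ at any given time $t\ge1$. By the Markov property, the event has probability at least $c_\Lambda e^{-2\mu\tau}$. Therefore

$$\liminf_{n\to\infty}\mathbb ED_n\ge c\,\epsilon_*^{(1+2\mu)/\Lambda}.$$

Choose $\Lambda\ge(1+2\mu)/\theta$. One of the two systems has the asserted error. ∎

So Proposition 3.1 of [17] does not hold under its stated hypotheses alone. Its proof applies a $V$-norm perturbation bound from [16], but estimates the one-step error only on locally Lipschitz observables. That step needs decay of a Lipschitz seminorm, which Theorem 3.1 supplies under condition 3.

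### 4.3 The conditions on the estimator

**Example 4.1 (the Lipschitz bound is needed).** Let $b(x,y)=(-x,x-y)$ and $\sigma=(1,0)^\top$. Obtain $b_n$ by clipping the second component to $[-n|y|,n|y|]$. Each $b_n$ is Lipschitz, $z\cdot b_n(z)\le-|z|^2/2$ for $n\ge5$, and $b_n\to b$ in $L^p(\pi)$ by dominated convergence. However, the line $y=0$ carries an invariant measure of every learned system, while $\pi(y^2)>0$.

**Example 4.2 (stability is needed).** Let $d=1$, $b(x)=-x$ and $\sigma=\sqrt2$. The $1$-Lipschitz drifts $-x+2(x-n)_+$ converge to $b$ locally uniformly and in $L^p(\pi)$. The corresponding diffusions are transient.

**Example 4.3 (the case $p=1$ fails).** For the same true system, let $\hat b(x)=-x+\psi(x-n)$, where $\psi\ge0$ is smooth, is supported in $[0,1]$, and has integral $1$. These models lie in one class and are $\eta$-close for $n\ge1/\eta$. The explicit invariant density gives $\hat\pi\ge e^{-1}\pi$. Applying the learned generator to $x^2$ gives

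$$\hat\pi(x^2)-\pi(x^2)=\hat\pi\big(x\,\psi(x-n)\big)\ge ne^{-1}\|\hat b-b\|_{L^1(\pi)}.$$

## 5 Summary

For uniformly Lipschitz, stable estimators near the true drift, the errors of one-point and two-point invariant statistics are linear in the $L^p(\pi)$ generalization error, for every $p>1$. This holds for degenerate noise and for errors in every component of the drift. The error in the covariances decays exponentially in the lag. Both the linear rate and the range of $p$ are optimal.

The constants come from a compactness argument and are not explicit, so we obtain no information about their dependence on the dimension or on $L$. We have treated additive noise and observables whose gradients grow polynomially, whereas the abstract hypotheses of [17] allow one of the two observables to grow faster. Explicit constants and state-dependent noise remain open.

## Appendix A. Proof of Theorem 3.1

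### A.1 A martingale lemma

**Lemma A.1.** *Let $(K_t)_{0\le t\le S}$ be a process of invertible $d\times d$ matrices adapted to a filtration $(\mathcal G_t)$, with $K_0=I$. Suppose that $|K_t|$, $|K_t^{-1}|$ and the Lipschitz constant of $t\mapsto K_t$ are bounded by a deterministic constant. Let $\beta:[0,S]\to\mathbb R^{d\times m}$ be deterministic, and suppose that no nonzero row vector $v$ satisfies $v\beta=0$ on an interval of positive length. If*

$$\mathbb E[K_tK_s^{-1}-I\mid\mathcal G_s]\,\beta(s)=0\qquad\text{for all }s\le t,$$

*then $K\equiv I$ almost surely.*

*Proof.* Put $Z_{s,t}=K_tK_s^{-1}-I$. Let $E_s$ be the span of the row vectors $\mathbb E[GZ_{s,t}]$, where $t\in[s,S]$ and $G$ is a bounded $\mathcal G_s$-measurable row vector. By hypothesis, $E_s\beta(s)=0$. We claim that every $E_s$ is zero.

Suppose not. Choose $s_0$ at which $\dim E_s$ attains its maximum $l\ge1$, and choose a basis $\mathbb E[G_iZ_{s_0,t_i}]$, $1\le i\le l$, of $E_{s_0}$. Each $t_i$ exceeds $s_0$. For $s_0\le s<\min_it_i$, the vectors

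$$v_i(s)=\mathbb E[G_iZ_{s,t_i}]$$

belong to $E_s$ and are Lipschitz in $s$. They remain independent on some interval $[s_0,s_1]$ with $s_0<s_1<\min_it_i$. By maximality, they form a basis of $E_s$ there.

Fix $i$, and consider the bounded martingale $N_s=\mathbb E[G_iK_{t_i}\mid\mathcal G_s]$. The identity $Z_{s,t}-Z_{s+h,t}=K_tK_{s+h}^{-1}Z_{s,s+h}$ and the bound $|Z_{s,s+h}|\le Ch$ give, for small $h>0$,

$$\begin{aligned}v_i(s)-v_i(s+h)&=\mathbb E[N_{s+h}K_{s+h}^{-1}Z_{s,s+h}]\\&=\mathbb E[N_sK_s^{-1}Z_{s,s+h}]+O\big(h^2+h\|N_{s+h}-N_s\|_{L^2}\big).\end{aligned}$$

The first term on the last line belongs to $E_s$. The function $s\mapsto\mathbb E|N_s|^2$ is monotone, and its increments are $\|N_{s+h}-N_s\|^2_{L^2}$. So the remainder is $o(h)$ for all but countably many $s$. It follows that $v_i'(s)\in E_s$ for almost every $s\in[s_0,s_1]$.

The matrix $V(s)$ with rows $v_i(s)$ thus solves $V'=AV$, where $A=V'V^\top(VV^\top)^{-1}$ is bounded. Hence $V(s)$ is an invertible matrix times $V(s_0)$, and $E_s=E_{s_0}$ on $[s_0,s_1]$. Then $E_{s_0}\beta=0$ on this interval, a contradiction.

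The claim says that $\mathbb E[K_t\mid\mathcal G_s]=K_s$. A martingale with uniformly Lipschitz paths has zero quadratic variation, so it is constant. ∎

### A.2 Convergence of the Jacobians

**Proposition A.1.** *In the setting of Lemma 2.1(c), suppose that $b_n\in C^1$, and let $J^n_s$ be the derivative of $X^n_s$ with respect to its initial point. Then $J^n\to J$ in probability, uniformly on bounded time intervals.*

*Suppose further that $t_n\to t>0$, $f_n\in C^1$, $\sup_n[f_n]_k<\infty$, and $f_n\to f$ locally uniformly. Then the operators $P^n$ of these models satisfy*

$$\nabla P^n_{t_n}f_n(x_n)\to\mathbb E[J_t^\top\nabla f(X_t)]. \tag{A.1}$$

*Proof.* Work on a fixed interval $[0,S]$, with $S>\sup_nt_n$ for the second assertion, and assume $L\delta_n\le1/2$. We have

$$J^n_s=I+\int_0^s\nabla b_n(X^n_{\lfloor r\rfloor})J^n_{\lfloor r\rfloor}\,dr .$$

Therefore $|J^n_s|\le e^{Ls}$, $|(J^n_s)^{-1}|\le e^{2Ls}$, and $J^n$ is $Le^{LS}$-Lipschitz. The same bounds hold for $J$. Let $\mathcal K$ be the set of matrix paths starting at $I$ that obey these bounds. It is compact in the uniform norm, and it is preserved by stopping a path.

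*Step 1: integration by parts.* For bounded deterministic $u:[0,S]\to\mathbb R^m$, let $D_u$ denote the derivative at $\theta=0$ under the shift $W\mapsto W+\theta\int_0^\cdot u_r\,dr$. Variation of constants gives

$$D_uX^n_s=\int_0^sJ^n_s(J^n_{\lceil r\rceil\wedge s})^{-1}\sigma_nu_r\,dr,\qquad D_uX_s=\int_0^sJ_sJ_r^{-1}\sigma u_r\,dr. \tag{A.2}$$

The difference quotients are bounded by a deterministic constant. For $X$ they converge because, almost surely, $b$ is differentiable at $X_r$ for almost every $r$.

Let $\Phi$ be a bounded smooth function, with bounded gradient, of finitely many values of $W$. Differentiating the Cameron–Martin formula gives

$$\mathbb E[\Phi\,D_uF]=\mathbb E\Big[F\Big(\Phi\int_0^Su\cdot dW-D_u\Phi\Big)\Big] \tag{A.3}$$

for every $F\in L^2$ whose difference quotients converge in $L^2$.

Fix $r<s$ and $\Psi\in C(\mathcal K)$, and let $u$ vanish on $[0,r]$. The variable $\Psi_n=\Psi(J^n_{\cdot\wedge r})$ is unaffected by the shift. Apply (A.3) to $F=\Psi_n(X^n_s-X_s)$, which tends to zero in $L^2$. We obtain

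$$\mathbb E[\Phi\,\Psi_n(D_uX^n_s-D_uX_s)]\to0. \tag{A.4}$$

*Step 2: identification of the limit.* The laws of $(W,J,J^n)$ are tight. Let $(W,J,\bar J)$ be a subsequential limit in law. The law of the first two components has not changed, so $J$ is still the same measurable function of $W$. By (A.2) and (A.4),

$$\mathbb E\Big[\Phi\,\Psi(\bar J_{\cdot\wedge r})\int_r^s(\bar J_s\bar J_\tau^{-1}-J_sJ_\tau^{-1})\sigma u_\tau\,d\tau\Big]=0 .$$

Take $u=h^{-1}\mathbf 1_{[r,r+h]}v$ with $v\in\mathbb R^m$, and let $h\downarrow0$. Since $\Phi$ and $v$ are arbitrary,

$$\mathbb E\big[\Psi(\bar J_{\cdot\wedge r})(\bar J_s\bar J_r^{-1}-J_sJ_r^{-1})\sigma\bigm|W=w\big]=0 \tag{A.5}$$

for almost every $w$, where we use a regular conditional law. One null set serves for all rational $r<s$ and all $\Psi$ in a countable dense subset of $C(\mathcal K)$. By continuity, it serves for all $r\le s$ and all $\Psi$.

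Under this conditional law, $J$ is deterministic. Put $K_s=J_s^{-1}\bar J_s$ and $\beta(r)=J_r^{-1}\sigma$, and let $(\mathcal G_r)$ be the filtration generated by $\bar J$. Since

$$(\bar J_s\bar J_r^{-1}-J_sJ_r^{-1})\sigma=J_s(K_sK_r^{-1}-I)\beta(r),$$

equation (A.5) is the conditional identity required in Lemma A.1. By Assumption 2.1(3) and the Markov property at rational times, for almost every $w$ the matrix $\int_r^s\beta\beta^\top d\tau$ is invertible for all rational $r<s$. Lemma A.1 therefore gives $\bar J=J$. This holds for every subsequential limit, so $\sup_{s\le S}|J^n_s-J_s|\to0$ in probability.

*Step 3: the gradients.* By Step 2 and boundedness, $J^n_{t_n}\to J_t$ and $D_uX^n_{t_n}\to D_uX_t$ in $L^2$. The vectors $g_n=\nabla f_n(X^n_{t_n})$ are bounded in $L^2$ of the Wiener space. Let $g$ be a weak subsequential limit.

Since $X_t$ has a density, $f$ is almost surely differentiable at $X_t$. Apply (A.3) to $F=f_n(X^n_{t_n})-f(X_t)$, which tends to zero in $L^2$. In the limit,

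$$\mathbb E\big[\Phi\,(g-\nabla f(X_t))\cdot D_uX_t\big]=0 .$$

Varying $\Phi$, and letting $u$ run through the step functions with rational data, we find that almost surely

$$(g-\nabla f(X_t))^\top J_tJ_r^{-1}\sigma=0\qquad\text{for all }r\le t.$$

Invertibility of $\Gamma_t$ gives $g=\nabla f(X_t)$. Thus $g_n\to\nabla f(X_t)$ weakly, and (A.1) follows from $\nabla P^n_{t_n}f_n(x_n)=\mathbb E[(J^n_{t_n})^\top g_n]$. ∎

### A.3 From convergence to contraction

We first prove Theorem 3.1 for $\hat b,f\in C^1$. The bound $e^{Lt}$ on the Jacobian and Lemma 2.1(b) give

$$|\nabla\hat P_tf(x)|\le C_ke^{Lt}\big(e^{-k\gamma t}|x|^k+1\big)[f]_k. \tag{A.6}$$

Since $k\gamma>L$, we can fix $\tau\ge1$ with $C_ke^{(L-k\gamma)\tau}\le1/4$. For a given model, write $\hat\tau=\lceil\tau\rceil$.

*Step 1: a uniform Lasota–Yorke inequality.* We claim that there are $R,\eta_1>0$ such that all $\eta_1$-close models with $C^1$ drift satisfy

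$$[\hat P_{\hat\tau}f]_k\le\tfrac12[f]_k+R\operatorname{osc}_{B_R}f. \tag{A.7}$$

Otherwise, for each large $n$ there are a $1/n$-close model and $f_n\in C^1$, with $[f_n]_k=1$ and $f_n(0)=0$, such that

$$[P^n_{\tau_n}f_n]_k>\tfrac12+n\operatorname{osc}_{B_n}f_n .$$

Here $\tau_n\to\tau$ is the rounded time of the $n$th model. The left side is bounded by (A.6), so $f_n\to0$ locally uniformly. Choose $x_n$ with $|\nabla P^n_{\tau_n}f_n(x_n)|>\frac12\langle x_n\rangle^k$. By (A.6), $\frac14\langle x_n\rangle^k\le C_ke^{L(\tau+1)}$, so a subsequence of $x_n$ converges. Along it, (A.1) with $f=0$ says that these gradients tend to zero. This contradiction proves (A.7).

*Step 2: iteration.* For $[f]_k\le1$, (A.7) gives

$$[\hat P_{N\hat\tau}f]_k\le2^{-N}+R\sum_{i=0}^{N-1}2^{-(N-1-i)}\operatorname{osc}_{B_R}\hat P_{i\hat\tau}f. \tag{A.8}$$

Let $\omega_i=\sup_{[f]_k\le1}\operatorname{osc}_{B_R}P_{i\tau}f$. Normalizing $f(0)=0$, the Cauchy–Schwarz inequality gives

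$$|P_tf(x)-\pi(f)|^2\le\|P_t(x,\cdot)-\pi\|_{TV}\,\big(P_t(f^2)(x)+\pi(f^2)\big),$$

where $\|\cdot\|_{TV}$ is the total mass of the variation. So $\omega_i\to0$ by Assumption 2.1(2) and Lemma 2.1(b). Fix $N$ such that

$$2^{-N}+R\sum_{i=0}^{N-1}2^{-(N-1-i)}\omega_i\le\tfrac14 .$$

By Lemma 2.1(c), (2.1) and compactness of $B_R$, the difference $|\hat P_{i\hat\tau}f-P_{i\tau}f|$ tends to zero as $\eta\to0$. The convergence is uniform on $B_R$, over $[f]_k\le1$, over $i<N$, and over $\eta$-close models. Hence, for small $\eta$, (A.8) yields $[\hat P_{N\hat\tau}f]_k\le\frac12[f]_k$. Iterating, and using (A.6) for the remaining time, proves (3.2) in the $C^1$ case.

*Step 3: removal of smoothness.* Apply the above to the class $\mathcal C(L,T,M+1)$, which has the same $\gamma$, and halve the resulting $\eta$. Let $\rho_h$ be a mollifier supported in $B_h$. The field $\hat b*\rho_h$ is $L$-Lipschitz and lies within $Lh$ of $\hat b$, so for small $h$ it defines a model covered by Steps 1 and 2. Also $[f*\rho_h]_k\le(1+h)^k[f]_k$. The corresponding expectations converge pointwise to $\hat P_tf$ as $h\to0$. Since $[\,\cdot\,]_k$ is lower semicontinuous under pointwise convergence, (3.2) follows. ∎

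## Appendix B. Proof of Proposition 3.1

Let $k=\max(j,k_0)$, $\zeta=\hat b-b$ and $\hat u=\int_0^\infty(\hat P_tf-\hat\pi(f))\,dt$. By (3.2) and (3.5), $\|u\|_k$ and $\|\hat u\|_k$ are bounded uniformly over $\eta$-close models. Moreover,

$$\hat P_s\hat u-\hat u=-\int_0^s(\hat P_rf-\hat\pi(f))\,dr .$$

Integrate this against $\pi$. With $X_0=\hat X_0\sim\pi$ and a common noise, we get

$$\hat\pi(f)-\pi(f)=\lim_{s\downarrow0}s^{-1}\mathbb E[\hat u(\hat X_s)-\hat u(X_s)].$$

Since $\hat b$ and $\zeta$ are Lipschitz, $\hat X_s=X_s+s\zeta(X_s)+O(s^{3/2})$ in $L^2$. The law of $X_s$ is $\pi$, which has a density. By (2.1), Rademacher's theorem and dominated convergence,

$$\hat\pi(f)-\pi(f)=\lim_{s\downarrow0}\int\frac{\hat u(x+s\zeta(x))-\hat u(x)}s\,\pi(dx)=\pi(\zeta\cdot\nabla\hat u).$$

By Hölder's inequality, it remains to show that $\nabla\hat u\to\nabla u$ in $L^{p/(p-1)}(\pi)$ along every sequence of $\eta$-close models with $\eta\to0$.

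Fix $t,R,\kappa>0$. Let $\hat P^{(h)}$ and $P^{(h)}$ be the semigroups with drifts $\hat b*\rho_h$ and $b*\rho_h$. For small $\eta$,

$$\sup_{B_R}\big|\nabla\hat P^{(h)}_t(f*\rho_h)-\nabla P^{(h)}_t(f*\rho_h)\big|\le\kappa$$

for all $\eta$-close models and all $h\le\eta$. Indeed, along any violating sequence we could extract convergent points $x_n$, and both gradients would then have the same limit by (A.1). Letting $h\to0$ shows that $\hat P_tf-P_tf$ is $\kappa$-Lipschitz on $B_R$.

So the Lipschitz constant of $\hat P_tf-P_tf$ on $B_R$ tends to zero for each $t>0$. By (3.2) it is at most $C_Re^{-\lambda t}[f]_j$. Integrating in $t$ gives $\nabla\hat u\to\nabla u$ in $L^\infty(B_R)$ for every $R$. The bound $|\nabla\hat u-\nabla u|\le C[f]_j\langle x\rangle^k$ and the moments of $\pi$ give the required convergence. ∎
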